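# Plain FedLSA Is Nearly Optimal: Accelerated Federated Linear Stochastic Approximation and TD Learning without Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated linear stochastic approximation (LSA) with arbitrarily heterogeneous agents. Local training biases the basic algorithm, FedLSA, and the usual remedy is to give each agent a control variate. We prove that the agents need not be modified at all. Suppose that each agent only runs local LSA steps from a common point and returns its last iterate. If the server cycles through polylogarithmically many step sizes and filters the averaged replies, it reaches mean squared error $\epsilon^2$ in $\tilde O(\sqrt\kappa\log(1/\epsilon))$ rounds, where $\kappa$ is a cocoercivity condition number. The sample complexity has linear speed-up, and its leading term is within a constant factor of that of the pooled estimator. Among zero-respecting methods, this number of rounds is optimal up to powers of $\log\kappa$, even if control variates are allowed, while minibatch methods need $\Omega(\kappa\log(1/\epsilon))$ rounds. For federated TD learning, the dependence on the horizon drops from $(1-\gamma)^{-2}$ for SCAFFLSA to $(1-\gamma)^{-1/2}$, up to logarithms.

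## 1 Introduction

Federated methods save communication by letting agents take many steps between two aggregations. When the agents hold different problems, these steps pull them apart and the average converges to the wrong point. Mangold et al. [1] computed this bias for FedLSA, the plain local method for a linear system observed through noisy oracles. Their bound for FedLSA requires on the order of $1/\epsilon$ rounds. They then introduced SCAFFLSA, whose control variates reduce this to $\log(1/\epsilon)$ rounds while keeping the linear speed-up in the number of agents.

Two questions remain. First, is the drift correction needed? Second, does local training help at all? One can remove the bias by letting the local step size tend to zero, which turns FedLSA into a minibatch method. In convex optimization nothing is lost by doing so, because accelerated minibatch methods are already optimal under arbitrary heterogeneity [2, 3]. The matrices of temporal difference (TD) learning are not symmetric, however, and momentum does not accelerate minibatch methods on them.

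We show that plain local training supplies the missing acceleration.

- We construct a server for the *unmodified* FedLSA agents that needs $\tilde O(\sqrt\kappa\log(1/\epsilon))$ rounds (Theorem 5.1). One vector is broadcast per round, the server sees only the average of the last iterates, and agents store nothing between rounds.
- The same method has linear speed-up. Its leading sample term is instance-dependent and has no logarithmic factor. No similarity between agents is assumed, and the local systems may be singular.
- For TD(0), the number of rounds is $\tilde O(((1-\gamma)\bar\nu)^{-1/2}\log(1/\epsilon))$, where $\bar\nu$ measures how well the agents *jointly* cover the features (Corollary 5.4). Standard chain arguments show that $\sqrt\kappa$ cannot be improved, and that minibatch methods are quadratically slower (Proposition 4.1).

We know of no earlier result in which uncorrected local training has a polynomially better worst-case round complexity than minibatching under arbitrary heterogeneity.

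Table 1 compares the bounds. Section 2 reviews earlier work, Section 3 gives the setting, Section 4 the lower bounds, and Section 5 the algorithm. Proofs are in the appendices.

**Table 1.** Cost of reaching MSE $\epsilon^2$. The constant $L$, the noise and the heterogeneity are treated as constants, so $\kappa\asymp1/a$. Lower bounds are for zero-respecting methods.

| Method | Agents | Rounds | Leading samples per agent |
|---|---|---|---|
| FedLSA [1] | plain | $O(\kappa^2\epsilon^{-1}\log\frac1\epsilon)$ | $O(\frac{\kappa^2}{N\epsilon^2}\log\frac1\epsilon)$ |
| Scaffnew, as analyzed in [1] | control variates | $O(\kappa\epsilon^{-1}\log\frac1\epsilon)$ | $O(\frac{\kappa^2}{\epsilon^2}\log\frac1\epsilon)$ |
| SCAFFLSA [1] | control variates | $O(\kappa^2\log\frac1\epsilon)$ | $O(\frac{\kappa^2}{N\epsilon^2}\log\frac1\epsilon)$ |
| **Theorem 5.1** | **plain** | $\tilde O(\sqrt\kappa\log\frac1\epsilon)$ | $O(\frac{\sigma_\star^2}{N\epsilon^2})$, with $\sigma_\star=O(\kappa)$ |
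| Proposition 4.1(i) | minibatch | $\Omega(\kappa\log\frac1\epsilon)$ | |
| Proposition 4.1(ii) | arbitrary | $\Omega(\sqrt\kappa\log\frac1\epsilon)$ | |

**Notations.** The average over agents is $\mathbb E_c=N^{-1}\sum_{c=1}^N$. Norms are Euclidean or operator norms, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $\langle v,u\rangle=v^*u$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides powers of $\log(2\kappa)$.

## 2 Related Work

**Federated Learning.** Control variates entered federated learning with Scaffold [4]. ProxSkip [5] showed that they can accelerate communication, and [6] proved linear speed-up for Scaffold without acceleration.

For non-symmetric operators, the closest result is that of Zhang et al. [7]. With control variates and exact oracles, they obtain $O(\sqrt\kappa\log(1/\epsilon))$ rounds when every local operator is cocoercive and strongly monotone. With additive noise, their bound is polynomial in $1/\epsilon$. The exponent $1/2$ is therefore known, and our contribution is to attain it without changing the agents and together with linear speed-up. For affine monotone problems with a common mean operator, [8] shows that one final aggregation suffices, and leaves the heterogeneous case open.

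**Server-side methods.** Charles and Konečný [9] show that, with fixed local hyperparameters, local training on quadratics optimizes a surrogate and trades accuracy for speed. Richardson–Romberg extrapolation over two step sizes cancels the first-order bias of FedAvg without agent memory [10]. We also combine several step sizes, but with weights that depend on the temporal frequency of the server's iterates.

**Federated TD learning.** Linear speed-up up to a heterogeneity bias was proved in [11]. Drift corrections remove this bias in [1] and, for nonlinear operators and Markovian data, in [12].

**Techniques.** Defining a recursion by its generating function is the idea of convolution quadrature [13]. The sampling argument in Lemma 5.2 is in the spirit of Maurey's empirical method. Measuring the error of a non-symmetric approximation against its symmetric part is a device used in directed Laplacian solvers [14]. Our two outer loops are classical iterative refinement.

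## 3 Federated Linear Stochastic Approximation and TD Learning

### 3.1 Federated Linear Stochastic Approximation

The goal is to solve $\bar A\theta_\star=\bar b$ in $\mathbb R^d$, where $\bar A=\mathbb E_c\bar A^c$ and $\bar b=\mathbb E_c\bar b^c$.

**A1.** *Agent $c$ observes i.i.d. samples $Z$, independent of those of the other agents, with $\mathbb E\mathbf A^c(Z)=\bar A^c$ and $\mathbb E\mathbf b^c(Z)=\bar b^c$. There are $\sigma_A,B>0$ such that, for all $c$ and $u$,*
$$\|(\mathbf A^c(Z)-\bar A^c)u\|_{L^2}\le\sigma_A\|u\|,\qquad\|\mathbf b^c(Z)\|_{L^2}\le B .$$

**A2.** *There are $a,\eta_\infty>0$ and $0<L\le2/\eta_\infty$ such that, for all $c$ and $u\in\mathbb R^d$,*
$$\|(I-\eta_\infty\mathbf A^c(Z))u\|_{L^2}\le\|u\|,\qquad\|\bar A^cu\|^2\le L\langle u,\bar A^cu\rangle,\qquad\|\bar Au\|\ge a\|u\| .$$

By convexity, the first inequality holds for every step size $\eta\le\eta_\infty$. It implies the second with $L=2/\eta_\infty$. The second gives $\|\bar A^c\|\le L$, so
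$$\kappa=L/a\ge1 .$$

The stability assumption of [1] is $\|(I-\eta\mathbf A^c(Z))u\|_{L^2}\le(1-\eta a)\|u\|$ for $\eta<\eta_\infty$. Letting $\eta\to\eta_\infty$ and $\eta\to0$ shows that it implies A2 with $L=\min(2/\eta_\infty,C_A^2/a)$, where $C_A=\max_c\|\bar A^c\|$. In that setting $\sqrt\kappa\le C_A/a$, whereas the round bound for SCAFFLSA is at least of order $(C_A/a)^2$.

Let $\omega^c(Z)=(\mathbf A^c(Z)-\bar A^c)\theta_\star-(\mathbf b^c(Z)-\bar b^c)$ and
$$\sigma_\star^2=\mathbb E_c\,\mathbb E\|\bar A^{-1}\omega^c(Z)\|^2 .$$
If one pools $H$ samples from each agent and solves the empirical system, the asymptotic covariance of the result has trace $\sigma_\star^2/(NH)$.

The server interacts with the agents only through the following procedure, which is one round of Algorithm 1 of [1].

> **Algorithm 1: $\mathsf{Round}(\theta;\tau,H)$**
>
> 1. Each agent sets $\theta_0^c=\theta$ and $\eta=\tau/H$.
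> 2. For $h=1,\dots,H$, it draws a fresh $Z_h^c$ and sets $\theta_h^c=\theta_{h-1}^c-\eta(\mathbf A^c(Z_h^c)\theta_{h-1}^c-\mathbf b^c(Z_h^c))$.
> 3. The server receives $\mathbb E_c\theta_H^c$.

### 3.2 Federated Temporal Difference Learning

The agents follow a common policy in their own environments, with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and features $\varphi$. A transition from $S$ to $S'$ with reward $R$ gives
$$\mathbf A^c(Z)=\varphi(S)(\varphi(S)-\gamma\varphi(S'))^\top,\qquad\mathbf b^c(Z)=R\,\varphi(S).$$

**TD1.** *Transitions are independent, and agent $c$ draws $S$ from an invariant distribution $\mu^c$ of its own chain.*

**TD2.** *We have $\|\varphi\|\le1$. With $\Sigma^c=\mathbb E_{\mu^c}[\varphi\varphi^\top]$, we have $\bar\nu=\lambda_{\min}(\mathbb E_c\Sigma^c)>0$.*

In [1], every $\Sigma^c$ must be non-degenerate. Here only their average must be.

**Claim 3.1.** *Under TD1 and TD2, assumptions A1 and A2 hold with*
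$$\sigma_A=2,\quad B=1,\quad\eta_\infty=1,\quad L=2\max_c\|\Sigma^c\|\le2,\quad a=(1-\gamma)\bar\nu .$$

## 4 Limits of Minibatch and Local Methods

A method is *zero-respecting* if each party uses a coordinate only after seeing it nonzero, either in a message or in an oracle reply $\mathbf A^c(Z)\theta-\mathbf b^c(Z)$. FedLSA, SCAFFLSA and our method are zero-respecting when started at $0$. A *minibatch* method calls the oracles only at points broadcast by the server. In both classes, the numbers of samples and vectors per round are unlimited.

**Proposition 4.1.** *Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/3]$. There are tabular TD problems with two agents and $\kappa=2/(1-\gamma)$ on which $\|\hat\theta-\theta_\star\|_{L^2}\le\epsilon\|\theta_\star\|$ requires, respectively:*

*(i) at least $\frac\kappa8\log\frac1{2\epsilon^2}$ rounds for every zero-respecting minibatch method;*

*(ii) at least $\frac{\sqrt\kappa}6\log\frac1{5\epsilon^2}-1$ rounds for every zero-respecting method.*

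These are TD versions of the chain constructions of [15] and [2], and we claim no novelty for them. They are proved in Appendix D.

## 5 Filtered FedLSA

### 5.1 Main result

Set $\ell=13+\log\kappa$.

**Theorem 5.1.** *Assume A1 and A2. Let $R_0\ge\|\theta_0-\theta_\star\|$ and $0<\epsilon\le R_0$. Algorithm 3 below accesses the agents only through $\mathsf{Round}$, with step sizes in $(0,\eta_\infty]$, and returns $\hat\theta$ with $\mathbb E\|\hat\theta-\theta_\star\|^2\le\epsilon^2$. For an absolute constant $C$, it uses at most*
$$C\sqrt\kappa\,\ell^{14}\log\frac{4R_0}\epsilon$$
*rounds, and at most*
$$\frac{200\,\sigma_\star^2}{N\epsilon^2}+C\ell^{23}\Big(\frac1{\eta_\infty a}+\frac{\sigma_A^2}{Na^2}\Big)\log\frac{4R_0}\epsilon$$
*samples per agent.*

The algorithm takes $R_0$, $\sigma_\star$ and the constants of A1 and A2 as inputs. Any upper bound may replace $\sigma_\star$ in both the algorithm and the theorem.

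### 5.2 Construction of the server

We first explain the idea. In a primal–dual method with control variates, agent $c$ receives $x_t$ and updates a stored vector by $y^c_t=\bar A^c(\bar A^c+\lambda I)^{-1}(y^c_{t-1}+\lambda x_t)$. On generating functions in a delay variable $\zeta$, this is multiplication by $f_\beta(\bar A^c)$, where $\beta=\lambda/(1-\zeta)$ and
$$f_\beta(z)=\frac{\beta z}{\beta+z}=\int_0^\infty\beta^2e^{-\beta\tau}\,(1-e^{-\tau z})\,d\tau .\tag{1}$$
Such methods are stable because $\operatorname{Re}f_\beta\ge0$ on the right half-plane.

The integral in (1) separates the two variables. The factor $1-e^{-\tau z}$ describes a plain local run of duration $\tau$. The factor $\beta^2e^{-\beta\tau}$ is a scalar filter, which the server can apply itself. The task is to replace the integral by very few terms while keeping the real part nonnegative. To leave room for the error, we replace $1-\zeta$ by its power of order $1-1/\ell$. This keeps $\beta$ at an angle of order $1/\ell$ from the imaginary axis, and changes time scales only by a constant factor. Polylogarithmically many terms then suffice.

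**Lemma 5.2.** *Let $0<m_0\le m_1$ and $0<\delta\le1/2$. There are $J\lesssim\delta^{-2}\log^2\frac{m_1}{m_0\delta}$ nodes $0<\tau_j\le\log(4/\delta)/m_0$ and weights $w_j>0$ such that $S(z)=\sum_{j=1}^Jw_je^{-\tau_jz}$ satisfies*
$$|S(z)-1/z|\le\delta/\operatorname{Re}z\qquad\text{whenever }\operatorname{Re}z\ge m_0\text{ and }|z|\le m_1 .$$

With absolute constants $C_1,C_2\ge1$ fixed in Appendix B, set
$$n=\big\lceil2000\sqrt{\kappa\ell^3}\big\rceil,\qquad T=\lceil C_1n\ell\rceil,\qquad H=\Big\lceil\frac{40\,\ell^3n}{\eta_\infty L}+\frac{C_2\ell^{11}\sigma_A^2}{Na^2n}\Big\rceil .$$
Apply Lemma 5.2 with $m_0=50L/(n\ell)$, $m_1=1000L$ and $\delta=10^{-5}\ell^{-4}$. These choices give
$$2n\le e^\ell,\qquad J\lesssim\ell^{10},\qquad H\ge20\ell^3n,\qquad\tau_j/H\le\eta_\infty/2\le1/L .\tag{2}$$
Using the principal branch, define
$$\psi(\zeta)=\Big(1+\frac1n-\zeta\Big)^{1-1/\ell},\qquad\alpha=\frac{an}{100}\psi,\qquad\beta=\frac{300L}{n\psi},\qquad q_j=-\frac{w_je^{-\beta\tau_j}}{S'(\beta)} .$$
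Let $\alpha_i$ and $q_{j,i}$ be the Taylor coefficients of $\alpha$ and $q_j$ at $\zeta=0$. They are real, and $\alpha_0>0$.

The server isolates the linear part of a round by running it from two opposite points. For $x\ne0$, put $\varrho=B(\tau+1/\sigma_A)$ and $v=\varrho x/\|x\|$, and define
$$\mathsf{Probe}(x;\tau,H)=x-\frac{\|x\|}{2\varrho}\big(\mathsf{Round}(v;\tau,H)-\mathsf{Round}(-v;\tau,H)\big).$$
Set $\mathsf{Probe}(0;\tau,H)=0$.

> **Algorithm 2: $\mathsf{Filter}(r)$**
>
> 1. Set $x_0=0$.
> 2. For $t=0,\dots,2T-2$, obtain $y_{t,j}=\mathsf{Probe}(x_t;\tau_j,H)$ for $j=1,\dots,J$, and set
> $$x_{t+1}=\frac1{\alpha_0}\Big(r-\sum_{i=0}^t\alpha_{i+1}x_{t-i}-\sum_{i=0}^t\sum_{j=1}^Jq_{j,i}\,y_{t-i,j}\Big).$$
> 3. Return $T^{-1}\sum_{t=T}^{2T-1}x_t$.

We measure its error in the Hilbert norm
$$\|u\|_Q^2=\|u\|^2+a^{-1}\operatorname{Re}\langle u,\bar Au\rangle ,$$
which satisfies $\|u\|\le\|u\|_Q\le\sqrt{2\kappa}\,\|u\|$.

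**Theorem 5.3.** *Assume A1 and A2. For every $r\in\mathbb R^d$,*
$$\mathbb E^{1/2}\|\mathsf{Filter}(r)-\bar A^{-1}r\|_Q^2\le\tfrac14\|\bar A^{-1}r\|_Q .$$

The complete method applies this approximate solver to residuals, which it measures by rounds of short duration. Let $\Lambda=L+\sigma_A$ and $M=\lceil\log_2(4R_0/\epsilon)\rceil$, and set
$$\tau'=\min\Big\{\eta_\infty,\frac a{100L^2}\Big\},\qquad H'=\Big\lceil\frac{8\cdot10^4\sigma_A^2}{Na^2}\Big\rceil,$$
$$\tau''=\min\Big\{\eta_\infty,\frac a{10\Lambda^2},\frac{a^2\epsilon}{20\Lambda^2B}\Big\},\qquad H_m=\Big\lceil\frac{100\sigma_A^2}{Na^2}+2^{m-M}\frac{200\sigma_\star^2}{N\epsilon^2}\Big\rceil .$$

> **Algorithm 3: Filtered FedLSA**
>
> For $m=0,\dots,M-1$:
>
> 1. Set $r_m=(\theta_m-\mathsf{Round}(\theta_m;\tau'',H_m))/\tau''$ and $u_0=0$.
> 2. For $k=0,\dots,\lceil\ell\rceil-1$, set $u_{k+1}=u_k+\mathsf{Filter}\big(r_m-\mathsf{Probe}(u_k;\tau',H')/\tau'\big)$.
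> 3. Set $\theta_{m+1}=\theta_m-u_{\lceil\ell\rceil}$.
>
> Return $\hat\theta=\theta_M$.

Lemma 5.2, Theorem 5.3 and Theorem 5.1 are proved in Appendices A, B and C respectively.

### 5.3 Application to Federated TD(0)

Inserting Claim 3.1 into Theorem 5.1 gives the following.

**Corollary 5.4.** *Assume TD1 and TD2. With agents that run plain local TD(0), Algorithm 3 reaches MSE $\epsilon^2$ in*
$$\tilde O\Big(\sqrt{\frac{\max_c\|\Sigma^c\|}{(1-\gamma)\bar\nu}}\,\log\frac{4R_0}\epsilon\Big)$$
*rounds. Each agent uses at most*
$$\frac{200\sigma_\star^2}{N\epsilon^2}+\tilde O\Big(\Big(\frac1{(1-\gamma)\bar\nu}+\frac1{N(1-\gamma)^2\bar\nu^2}\Big)\log\frac{4R_0}\epsilon\Big)$$
*transitions, and $\sigma_\star\le(2\|\theta_\star\|+1)/((1-\gamma)\bar\nu)$.*

The corresponding factor in the round bound of [1] is $((1-\gamma)\nu)^{-2}$, where $\nu=\min_c\lambda_{\min}(\Sigma^c)\le\bar\nu$. Up to logarithms, ours is at most its fourth root.

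## 6 Conclusion

In federated LSA, the server can extract the benefit of control variates from plain local runs of different durations. Unmodified FedLSA agents then attain linear speed-up and a nearly optimal number of rounds, and they are quadratically faster than minibatching in the worst case.

This is a complexity result. The constants and powers of $\log\kappa$ are large, the server stores $\tilde O(\sqrt\kappa)$ vectors, and we do not claim that this tuning is practical. We have treated only i.i.d. samples. Whether the powers of $\log\kappa$ can be removed remains open.

## Appendix A. Technical Lemmas

Let $D=\{z\in\mathbb C:|z|^2\le L\operatorname{Re}z\}$, the closed disc with center and radius $L/2$. For a polynomial $g$, write $\bar g=\mathbb E_c\,g(\bar A^c)$.

**Lemma A.1.** *Let $g,g_1,g_2$ be polynomials with $\operatorname{Re}g_1,\operatorname{Re}g_2\ge0$ on $D$. Then $\operatorname{Re}\langle u,\bar g_1u\rangle\ge0$ for all $u\in\mathbb C^d$. If also $|g|^2\le\operatorname{Re}g_1\operatorname{Re}g_2$ on $D$, then*
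$$|\langle v,\bar gu\rangle|^2\le\operatorname{Re}\langle v,\bar g_1v\rangle\,\operatorname{Re}\langle u,\bar g_2u\rangle .$$
*In particular, $\|\bar g\|\le\max_D|g|$.*

*Proof.* By A2, $W=I-2\bar A^c/L$ has norm at most one. Sz.-Nagy's dilation theorem [16] gives a unitary $V$ on a Hilbert space containing $\mathbb C^d$ with $\langle v,W^ku\rangle=\langle v,V^ku\rangle$ for all $k\ge0$ and $u,v\in\mathbb C^d$. Hence
$$\langle v,g(\bar A^c)u\rangle=\int_{\partial D}g\,d\langle v,Pu\rangle,$$
where $P$ is the spectral measure of $\frac L2(I-V)$. For one agent, the claims follow from positivity of $P$ and the Cauchy–Schwarz inequality. Average over $c$, using Cauchy–Schwarz again. The last claim is the case of constant $g_1,g_2$. ∎

**Lemma A.2.** *Let $v\in\mathbb R^d$. If $|\langle h,v\rangle|\le a\lambda\|h\|_Q$ for all $h\in\mathbb R^d$, then $\|\bar A^{-1}v\|_Q\le2\lambda$. In particular, $\|\bar A^{-1}v\|_Q\le2\|v\|/a$.*

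*Proof.* Let $e=\bar A^{-1}v$. For a unit vector $p$, the vector $h=\bar A^{-\top}p$ satisfies $\|h\|\le1/a$ and $\langle h,\bar Ah\rangle=\langle p,h\rangle\le1/a$. Thus $\|h\|_Q\le\sqrt2/a$ and $\langle p,e\rangle=\langle h,v\rangle\le\sqrt2\lambda$. Also $\langle e,\bar Ae\rangle\le a\lambda\|e\|_Q$. Therefore $\|e\|_Q^2\le2\lambda^2+\lambda\|e\|_Q$, which gives $\|e\|_Q\le2\lambda$. ∎

**Lemma A.3.** *Let $\tau/H\le\eta_\infty$ and $g(z)=1-(1-\tau z/H)^H$. Then $\mathsf{Probe}(x;\tau,H)$ has mean $\bar gx$, and*
$$\mathbb E\|\mathsf{Probe}(x;\tau,H)-\bar gx\|^2\le\frac{2\tau^2\sigma_A^2}{NH}\|x\|^2 .$$

*Proof.* The mean of $\mathsf{Round}(v;\tau,H)$ is $(I-\bar g)v$ plus a vector that does not depend on $v$. This gives the first claim.

For a run started at $\pm v$, assumption A2 and Minkowski's inequality give $\|\theta_h^c\|_{L^2}\le\varrho+\tau B$. Moreover,
$$\theta_H^c-\mathbb E\theta_H^c=-\eta\sum_{h=1}^H(I-\eta\bar A^c)^{H-h}\big[(\mathbf A^c(Z_h^c)-\bar A^c)\theta_{h-1}^c-(\mathbf b^c(Z_h^c)-\bar b^c)\big].$$
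The brackets are martingale differences with $L^2$ norm at most $\sigma_A(\varrho+\tau B)+B=2\sigma_A\varrho$, and $\|I-\eta\bar A^c\|\le1$. Since agents are independent, one round has variance at most $4\tau^2\sigma_A^2\varrho^2/(NH)$. The two rounds are independent, and the bound follows. ∎

**Proof of Lemma 5.2.** Let $\Omega=\{\operatorname{Re}z\ge m_0,\ |z|\le m_1\}$, and set
$$t_-=\frac\delta{4m_1},\qquad t_+=\frac{\log(4/\delta)}{m_0},\qquad V=\log\frac{t_+}{t_-}\ge1 .$$
Draw the $\tau_j$ independently with density $1/(V\tau)$ on $[t_-,t_+]$, and put $w_j=V\tau_j/J$.

Fix $z\in\Omega$ and let $x=\operatorname{Re}z$. Then $\mathbb ES(z)=\int_{t_-}^{t_+}e^{-\tau z}d\tau$, so
$$|\mathbb ES(z)-1/z|\le t_-+e^{-xt_+}/x\le\delta/(2x).$$
The variable $V\tau_je^{-\tau_jz}$ has modulus at most $V/x$ and second moment at most $V/x^2$. Bernstein's inequality for its real and imaginary parts gives, for an absolute $c_0>0$,
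$$\mathbb P\big(|S(z)-\mathbb ES(z)|>\delta/(8x)\big)\le4e^{-c_0J\delta^2/V}.$$

Take a $\Delta$-net of $\Omega$ with $\Delta=\delta m_0^2/(8Vm_1)\le m_0/2$ and $O(m_1^2/\Delta^2)$ points. For some $J\lesssim\delta^{-2}\log^2\frac{m_1}{m_0\delta}$, a union bound shows that with positive probability none of these events occurs on the net. Fix such nodes.

On the convex set $\Omega$, both $S$ and $\mathbb ES$ are $V/m_0^2$-Lipschitz. The net point nearest to $z$ has real part at least $x/2$. Hence
$$|S(z)-\mathbb ES(z)|\le\frac\delta{4x}+\frac{2V\Delta}{m_0^2}\le\frac\delta{2x}.\qquad∎$$

## Appendix B. Analysis of the Filter

Throughout, $|\zeta|\le\rho:=1+1/(2n)$. We write $\chi=\operatorname{Re}\beta$ and usually omit the argument $\zeta$.

The number $1+1/n-\zeta$ has real part at least $1/(2n)$ and modulus at most $3$. Therefore
$$|\arg\psi|\le\frac\pi2-\frac\pi{2\ell},\qquad\frac1{2n}\le|\psi|\le3,\qquad|\psi|\ge\frac12\Big|1+\frac1n-\zeta\Big| .$$
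Also $\psi(1)=n^{1/\ell}/n\le3/n$ by (2). Since $\sin(\pi/(2\ell))\ge1/\ell$, we obtain
$$\frac{100L}{n\ell}\le\frac{|\beta|}\ell\le\chi\le|\beta|\le600L,\qquad|\alpha|\ge\frac a{200},\qquad\chi|\alpha|\ge\frac{3aL}\ell,\tag{3}$$
and
$$\beta(1)\ge100L,\qquad0<\alpha(1)\le0.03\,a .\tag{4}$$

Define the polynomials in $z$
$$g_j(z)=1-(1-\tau_jz/H)^H,\qquad F(z)=\sum_{j=1}^Jq_j\,g_j(z).$$
Write $f=f_\beta(z)$. For $z\in D$ we have $|z+\beta|\ge\chi$, and
$$\operatorname{Re}f=\frac{|\beta|^2\operatorname{Re}z+\chi|z|^2}{|z+\beta|^2},\qquad z-f=\frac{z^2}{z+\beta}.\tag{5}$$

### B.1 Scalar estimates

**Lemma B.1.** *The $q_j$ are holomorphic on a neighborhood of $\{|\zeta|\le\rho\}$, and $\sum_j\tau_j|q_j|\le4\ell^2$ on this disc. For all $z\in D$,*
$$|F(z)-f|\le\tfrac1{100}\operatorname{Re}f .$$

*Proof.* Let $\mathcal E(w)=S(w)-1/w$. Suppose $\operatorname{Re}w\ge\chi$ and $|w|\le|\beta|+L$. By (3), the disc of radius $\chi/2$ about $w$ lies in the region of Lemma 5.2. That lemma and Cauchy's estimates give
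$$|\mathcal E(w)|\le\frac\delta\chi,\qquad|\mathcal E'(w)|\le\frac{4\delta}{\chi^2},\qquad|\mathcal E''(w)|\le\frac{16\delta}{\chi^3}.\tag{6}$$
At $w=\beta$ this gives $|\beta^2\mathcal E'(\beta)|\le4\delta\ell^2\le1/2$. So $|S'(\beta)|\ge1/(2|\beta|^2)$, and $q_j$ is holomorphic. At $w=\chi$ it gives $|S'(\chi)|\le2/\chi^2$ and $S''(\chi)\le3/\chi^3$. As the weights are positive,
$$\sum_j\tau_j|q_j|=\frac{|S'(\chi)|}{|S'(\beta)|}\le4\ell^2,\qquad\sum_j\tau_j^2|q_j|=\frac{S''(\chi)}{|S'(\beta)|}\le\frac{6\ell^2}\chi .\tag{7}$$

We compare both $F$ and $f$ with
$$\hat f=\sum_jq_j(1-e^{-\tau_jz})=\frac{S(\beta+z)-S(\beta)}{S'(\beta)} .$$
Substituting $S(w)=1/w+\mathcal E(w)$ gives
$$\hat f-f=-\frac{\beta^2}{1-\beta^2\mathcal E'(\beta)}\big[\mathcal E(\beta+z)-\mathcal E(\beta)-\mathcal E'(\beta)f\big].\tag{8}$$
The prefactor has modulus at most $2\ell^2\chi^2$.

For $\eta=\tau_j/H\le1/L$ and $z\in D$, we have $|1-\eta z|^2\le1-\eta\operatorname{Re}z$ and $|e^{-\eta z}-1+\eta z|\le\eta^2|z|^2/2$. Telescoping, and then using $|z|^2\le L\operatorname{Re}z$, we get
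$$|(1-\eta z)^H-e^{-\tau_jz}|\le\frac{\tau_j^2|z|^2}{2H}e^{-\tau_j\operatorname{Re}z/4}\le\min\Big\{\frac{\tau_j^2|z|^2}{2H},\frac{\tau_jL}H\Big\}.$$
By (7), it follows that
$$|F(z)-\hat f|\le\min\Big\{\frac{3\ell^2|z|^2}{\chi H},\frac{4\ell^2L}H\Big\}.\tag{9}$$

*Case $|z|\le2|\beta|$.* By Taylor's formula, (6) and $|z-f|\le|z|^2/\chi$, the bracket in (8) has modulus at most $12\delta|z|^2/\chi^3$. By (5), $\operatorname{Re}f\ge|z|^2/(9\ell^2\chi)$. With (9), this yields
$$|F(z)-f|\le(216\,\delta\ell^4+27\ell^4/H)\operatorname{Re}f .$$

*Case $|z|>2|\beta|$.* Now $|f|\le2\ell\chi$, so the bracket in (8) has modulus at most $10\delta\ell/\chi$. By (5), $\operatorname{Re}f\ge4\chi/9$. With (9) and (3), this yields
$$|F(z)-f|\le(45\,\delta\ell^3+0.09\,\ell^3n/H)\operatorname{Re}f .$$

Both factors are below $1/100$, because $\delta=10^{-5}\ell^{-4}$, $H\ge20\ell^3n$ and $n\ge2000\ell$. ∎

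**Lemma B.2.** *For all $z\in D$:*

*(a) $|F(z)|\le2\ell|\beta|$;*

*(b) $\operatorname{Re}F(z)\gtrsim(\chi/L)\operatorname{Re}z$;*

*(c) $|z-F(z)|^2\lesssim(L/\chi)\operatorname{Re}z\,\operatorname{Re}F(z)$;*

*(d) at $\zeta=1$, $|z-F(z)|\le0.03\operatorname{Re}z$.*

*Proof.* Each part combines Lemma B.1 with a bound on $f$.

(a) For $z\ne0$, $|f|=|1/z+1/\beta|^{-1}\le1/\operatorname{Re}(1/\beta)\le\ell|\beta|$.

(b) By (5), $\operatorname{Re}f\ge\frac14\min(\operatorname{Re}z,\chi)$. Now use $\operatorname{Re}z\le L$ and $\chi\le600L$.

(c) By (5), $|z-f|^2\le|z|^2\operatorname{Re}f/\chi\le(L/\chi)\operatorname{Re}z\operatorname{Re}f$. Also $|z-f|\le(L/\chi)\operatorname{Re}z$, so $\operatorname{Re}f\lesssim(L/\chi)\operatorname{Re}z$. Conclude with $|z-F|\le|z-f|+\operatorname{Re}f/100$ and $\operatorname{Re}f\le2\operatorname{Re}F$.

(d) By (4), $|z-f|\le0.01\operatorname{Re}z$, and hence $\operatorname{Re}f\le1.01\operatorname{Re}z$. ∎

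### B.2 The closed loop

Fix $r\in\mathbb R^d$, and put $u_\star=\bar A^{-1}r$ and $U=\|u_\star\|_Q$.

**Lemma B.3.** *The inverse $G=(\alpha I+\zeta\bar F)^{-1}$ exists for $|\zeta|\le\rho$. For all $v\in\mathbb C^d$,*
$$\|G\|\le\frac{2\ell}{|\alpha|},\qquad\|Gv\|_Q\lesssim\frac\ell a\|v\|,\qquad\|\zeta Gr\|\lesssim\ell U .$$

*Proof. Case $|\zeta-1|>1/(2\ell)$.* Here $|\psi|\ge1/(4\ell)$. By Lemmas A.1 and B.2(a),
$$\frac{\|\zeta\bar F\|}{|\alpha|}\le\frac{4\ell|\beta|}{|\alpha|}\le\frac{1.92\cdot10^6\,\kappa\ell^3}{n^2}\le\frac12 .$$
So $G$ exists, and $\|G\|\le2/|\alpha|\le800\ell/(an)\le1/(a\sqrt\kappa)$. The other two bounds follow from $\|\cdot\|_Q\le\sqrt{2\kappa}\|\cdot\|$ and from $\|r\|^2\le\mathbb E_c\|\bar A^cu_\star\|^2\le aLU^2$.

*Case $|\zeta-1|\le1/(2\ell)$.* Here $|\zeta|\ge1/2$ and $|\arg\zeta|\le\pi/(4\ell)$, so $\operatorname{Re}(\alpha/\zeta)\ge|\alpha/\zeta|/(2\ell)$. For every $u\in\mathbb C^d$, therefore,
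$$\frac{|\alpha|}{2\ell}\|u\|^2+|\zeta|\operatorname{Re}\langle u,\bar Fu\rangle\le|\langle u,(\alpha I+\zeta\bar F)u\rangle| .\tag{10}$$
By Lemmas A.1 and B.2(b),
$$\operatorname{Re}\langle u,\bar Fu\rangle\gtrsim(\chi/L)\operatorname{Re}\langle u,\bar Au\rangle\ge0 .\tag{11}$$
Hence $G$ exists and $\|G\|\le2\ell/|\alpha|$. If $u=Gv$ or $u=G^*v$, the right side of (10) is at most $\|u\|\|v\|$. In both cases,
$$\operatorname{Re}\langle u,\bar Fu\rangle\le4\ell\|v\|^2/|\alpha| .\tag{12}$$
For $u=Gv$, combining (11), (12) and (3) gives $\operatorname{Re}\langle u,\bar Au\rangle\lesssim\ell^2\|v\|^2/a$. Since $|\alpha|\ge a/200$, this proves the second bound.

For the third bound, write
$$\zeta Gr=u_\star-\alpha Gu_\star+\zeta G(\bar A-\bar F)u_\star .$$
The first two terms have total norm at most $(1+2\ell)U$. For a unit vector $v$, Lemmas A.1 and B.2(c), followed by (12) and (3), give
$$|\langle G^*v,(\bar A-\bar F)u_\star\rangle|^2\lesssim\frac L\chi\cdot\frac\ell{|\alpha|}\cdot aU^2\lesssim\ell^2U^2 .\qquad∎$$

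### B.3 Proof of Theorem 5.3

For the analysis, continue the recursion of Algorithm 2 for all $t$. By Lemma A.3, $y_{t,j}=\bar g_jx_t+\varepsilon_{t,j}$, where the $\varepsilon_{t,j}$ are martingale differences in the order in which they are generated. They satisfy
$$\mathbb E\|\varepsilon_{t,j}\|^2\le\mathsf v\,\tau_j^2\,\mathbb E\|x_t\|^2,\qquad\mathsf v=\frac{2\sigma_A^2}{NH}\le\frac{2a^2n}{C_2\ell^{11}} .\tag{13}$$
By induction, every $x_t$ is square integrable. As an identity of formal power series, the recursion reads
$$(\alpha I+\zeta\bar F)\sum_tx_t\zeta^t=\frac{\zeta r}{1-\zeta}-\zeta\sum_jq_j\sum_t\varepsilon_{t,j}\zeta^t .$$
By Lemmas B.1 and B.3, $G$ is holomorphic on a neighborhood of $\{|\zeta|\le\rho\}$. Writing $q_jG=\sum_iK_{j,i}\zeta^i$, we obtain
$$\sum_t\mathbb Ex_t\,\zeta^t=\frac{\zeta G(\zeta)r}{1-\zeta},\qquad x_t-\mathbb Ex_t=-\sum_{i<t}\sum_jK_{j,t-1-i}\,\varepsilon_{i,j}.\tag{14}$$

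**The limit.** Let $u_\infty=G(1)r$. At $\zeta=1$ we have
$$\bar A(u_\star-u_\infty)=\alpha(1)u_\infty+(\bar F-\bar A)u_\infty .$$
By (4), Lemmas A.1 and B.2(d), and Cauchy–Schwarz, the inner product of the right side with any $h$ has modulus at most $0.03\,a\|h\|_Q\|u_\infty\|_Q$. Lemma A.2 gives $\|u_\star-u_\infty\|_Q\le0.06\|u_\infty\|_Q$, and so
$$\|u_\star-u_\infty\|_Q\le0.07\,U .\tag{15}$$

**The transient term.** By (14), $\mathbb Ex_t-u_\infty$ is the $t$-th Taylor coefficient of the holomorphic function $(\zeta G(\zeta)r-G(1)r)/(1-\zeta)$. The mean of $|1-\zeta|^{-1}$ over the circle $|\zeta|=\rho$ is $O(\log n)=O(\ell)$. Cauchy's formula and Lemma B.3 give
$$\|\mathbb Ex_t-u_\infty\|\lesssim\ell^2\rho^{-t}U .$$
In particular $\|\mathbb Ex_t\|\lesssim\ell^2U$ for all $t$. Since $\rho^{-T}\le e^{-C_1\ell/4}$ and $\kappa\le e^\ell$, we can fix $C_1$ so that
$$\|\mathbb Ex_t-u_\infty\|_Q\le0.03\,U\qquad\text{for all }t\ge T .\tag{16}$$

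**Size of the iterates.** Let $\mathcal X=\sum_{t<2T}\mathbb E\|x_t\|^2$, and let $\int$ denote the mean over $|\zeta|=1$. For each fixed vector $u$, Parseval's identity gives $\sum_i\|K_{j,i}u\|^2=\int|q_j|^2\|Gu\|^2$. Apply this with $u=\varepsilon_{i,j}$, and use (13), (14) and the orthogonality of martingale differences:
$$\sum_{t<2T}\mathbb E\|x_t-\mathbb Ex_t\|^2\le\mathsf v\mathcal X\int\Big(\sum_j\tau_j|q_j|\Big)^2\|G\|^2\lesssim\frac{\mathsf v\mathcal X\ell^6}{a^2n^2}\int\Big|1+\frac1n-\zeta\Big|^{-2}.$$
The last mean equals $((1+1/n)^2-1)^{-1}\le n/2$. By (13), the left side is therefore at most $\mathcal X/2$ when $C_2$ is large enough. Hence
$$\mathcal X\le2\sum_{t<2T}\|\mathbb Ex_t\|^2\lesssim T\ell^4U^2 .$$

**Fluctuation of the output.** Let $\hat u=\mathsf{Filter}(r)$. By (14),
$$\hat u-\mathbb E\hat u=-\frac1T\sum_{i<2T}\sum_jP_{i,j}\,\varepsilon_{i,j}.$$
Here $P_{i,j}$ is a sum of at most $T$ consecutive Taylor coefficients of $q_jG$, over a range that depends only on $i$. Thus $P_{i,j}=\int d_i\,q_jG$, where $d_i$ is a sum of at most $T$ consecutive powers of $\bar\zeta$.

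Since $|d_i|\le\min(T,2/|1-\zeta|)$, we have $\int|d_i|\lesssim\log(2T)\lesssim\ell$. Let $p_{i,j}$ be the norm of $P_{i,j}$ as a map from $\|\cdot\|$ to $\|\cdot\|_Q$. Lemmas B.1 and B.3 give $\sum_j\tau_jp_{i,j}\lesssim\ell^4/a$. By orthogonality and (13),
$$\mathbb E\|\hat u-\mathbb E\hat u\|_Q^2\lesssim\frac{\mathsf v\mathcal X\ell^8}{a^2T^2}\lesssim\frac{\mathsf v\ell^{12}}{a^2T}U^2\lesssim\frac{U^2}{C_2}.$$
Fix $C_2$ large enough that this variance is also at most $(0.1\,U)^2$. Together with (15) and (16), the total error is at most $0.2\,U$. ∎

## Appendix C. Proof of Theorem 5.1

Every call uses fresh samples, so Theorem 5.3 and Lemma A.3 apply conditionally on the past.

**Inner loop.** Condition on $r_m$, and let $u_\star=\bar A^{-1}r_m$. With $\eta=\tau'/H'$, the conditional mean of $\mathsf{Probe}(u_k;\tau',H')/\tau'$ given $u_k$ is
$$\mathbb E_c\Big[\bar A^c\,\frac1{H'}\sum_{h<H'}(I-\eta\bar A^c)^h\Big]u_k .$$
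Since $\|(I-\eta\bar A^c)^h-I\|\le h\eta L$, this differs from $\bar Au_k$ by at most $\tau'L^2\|u_k\|/2\le a\|u_k\|/200$. By Lemma A.3, the conditional standard deviation is also at most $a\|u_k\|/200$.

The input of $\mathsf{Filter}$ is therefore $\bar A(u_\star-u_k)+\xi_k$, with $\|\xi_k\|_{L^2}\le a\|u_k\|_{L^2}/100$. Let $\Delta_k=\mathbb E^{1/2}\|u_k-u_\star\|_Q^2$. Theorem 5.3 and Lemma A.2 give
$$\Delta_{k+1}\le\tfrac14\Delta_k+\tfrac54\mathbb E^{1/2}\|\bar A^{-1}\xi_k\|_Q^2\le\tfrac12\Delta_k+\tfrac1{40}\|u_\star\| .$$
As $\Delta_0\le\sqrt{2\kappa}\|u_\star\|$, we conclude that, conditionally on $r_m$,
$$\|u_{\lceil\ell\rceil}-\bar A^{-1}r_m\|_{L^2}\le\tfrac14\|\bar A^{-1}r_m\| .\tag{17}$$

**The residual.** Condition on $\theta_m$, and let $e_m=\theta_m-\theta_\star$. By definition,
$$r_m=\mathbb E_c\,\frac1{H_m}\sum_{h=1}^{H_m}\big(\mathbf A^c(Z_h^c)\theta_{h-1}^c-\mathbf b^c(Z_h^c)\big).$$
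The local iterates satisfy
$$\theta_h^c-\theta_m=(I-\eta\mathbf A^c(Z_h^c))(\theta_{h-1}^c-\theta_m)-\eta\big(\mathbf A^c(Z_h^c)\theta_m-\mathbf b^c(Z_h^c)\big),$$
so $\|\theta_h^c-\theta_m\|_{L^2}\le\tau''(\Lambda\|\theta_m\|+B)$. We have $\|\theta_\star\|\le B/a$ and $\Lambda\ge a$. Replacing $\theta_{h-1}^c$ by $\theta_m$ thus changes $r_m$, in $L^2$, by at most
$$\tau''\Lambda^2(\|e_m\|+2B/a)\le\tfrac a{10}(\|e_m\|+\epsilon).$$
After this replacement, $r_m-\bar Ae_m$ is the average of the $NH_m$ independent centered vectors $\omega^c(Z_h^c)+(\mathbf A^c(Z_h^c)-\bar A^c)e_m$. Therefore
$$\|\bar A^{-1}r_m-e_m\|_{L^2}\le\frac{\|e_m\|+\epsilon}{10}+\frac{\sigma_\star+\sigma_A\|e_m\|/a}{\sqrt{NH_m}}\le\frac{\|e_m\|}5+\frac\epsilon{10}+\frac{2^{(M-m)/2}\epsilon}{\sqrt{200}} .\tag{18}$$

**Outer loop.** By (17),
$$\|e_{m+1}\|_{L^2}\le\tfrac14\|e_m\|_{L^2}+\tfrac54\|\bar A^{-1}r_m-e_m\|_{L^2}.$$
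Inserting (18) gives
$$\|e_{m+1}\|_{L^2}\le\frac12\|e_m\|_{L^2}+\frac\epsilon8+0.09\cdot2^{(M-m)/2}\epsilon .$$
Since $\sum_{i\ge1}2^{1-i/2}<5$, it follows that $\|e_M\|_{L^2}\le2^{-M}R_0+\epsilon/4+0.45\,\epsilon\le\epsilon$.

**Cost.** One call to $\mathsf{Filter}$ uses at most $4TJ\lesssim n\ell^{11}\lesssim\sqrt\kappa\,\ell^{25/2}$ rounds. Each round uses $H$ samples per agent, so the call uses
$$O\Big(\frac{\ell^{17}}{\eta_\infty a}+\frac{\ell^{22}\sigma_A^2}{Na^2}\Big)$$
samples per agent. There are $M\lceil\ell\rceil$ such calls, each accompanied by two rounds of $H'$ samples. The $M$ remaining rounds use
$$\sum_{m<M}H_m\le\frac{200\sigma_\star^2}{N\epsilon^2}+M\Big(1+\frac{100\sigma_A^2}{Na^2}\Big)$$
samples per agent. Since $1/(\eta_\infty a)\ge1/2$, the stated bounds follow. ∎

## Appendix D. TD Learning and the Lower Bounds

**Proof of Claim 3.1.** Fix $c$ and $u$, and let $X=\varphi(S)^\top u$ and $X'=\varphi(S')^\top u$. Invariance of $\mu^c$ gives $\mathbb EX^2=\mathbb EX'^2=u^\top\Sigma^cu$. Hence
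$$2\langle u,\bar A^cu\rangle=2\mathbb E[X(X-\gamma X')]=\mathbb E(X-\gamma X')^2+(1-\gamma^2)\mathbb EX^2 .$$
It follows that $\mathbb E\|\mathbf A^c(Z)u\|^2\le\mathbb E(X-\gamma X')^2\le2\langle u,\bar A^cu\rangle$. This is the first inequality of A2 with $\eta_\infty=1$.

Cauchy–Schwarz gives $\|\bar A^cu\|^2\le\|\Sigma^c\|\,\mathbb E(X-\gamma X')^2$, which yields the second inequality. It also gives $\langle u,\bar A^cu\rangle\ge(1-\gamma)u^\top\Sigma^cu$, and averaging over $c$ yields the third. Finally, $\|\mathbf A^c(Z)\|\le2$ and $\|\mathbf b^c(Z)\|\le1$ give A1. ∎

**Proof of Proposition 4.1.** Take states $0,\dots,d-1$ with $d$ even, one-hot features, uniform $\mu^c$, and reward $\mathbf 1_{\{s=0\}}$. Then $\Sigma^c=I/d$, and Claim 3.1 gives $\kappa=2/(1-\gamma)$. The oracle reply for a transition $s\to s'$ is supported on coordinate $s$, where it equals $\theta_s-\gamma\theta_{s'}-\mathbf 1_{\{s=0\}}$.

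(i) Both agents move from $s$ to $s-1$ modulo $d$, so $(\theta_\star)_s\propto\gamma^s$. By induction, after $t$ rounds a zero-respecting minibatch method can use only coordinates $s<t$. Its squared relative error is then at least $\gamma^{2t}-\gamma^{2d}$. Choose $d$ with $\gamma^{2d}\le\epsilon^2$. Success requires $\gamma^{2t}\le2\epsilon^2$, and the claim follows from $\log(1/\gamma)\le2(1-\gamma)$.

(ii) Agent 1 swaps the states in each of the pairs $(0,1),(2,3),\dots$. Agent 2 swaps those in $(1,2),(3,4),\dots$, and fixes $0$ and $d-1$. The averaged system is
$$\theta_s=\mathbf 1_{\{s=0\}}+\frac\gamma2(\theta_{s-1}+\theta_{s+1}),\qquad\theta_{-1}=\theta_0,\quad\theta_d=\theta_{d-1}.$$
Its solution is proportional to $\varsigma^s+\varsigma^{2d-1-s}\in[\varsigma^s,2\varsigma^s]$, where $\varsigma\in(0,1)$ solves $\cosh(\log\varsigma)=1/\gamma$.

Within a round, an agent can activate only coordinate $0$ and the partners, under its own pairing, of coordinates it already has. After $t$ rounds, only coordinates $s\le t$ are available. The squared relative error is then at least $(\varsigma^{2t+2}-\varsigma^{2d})/4$. Choose $d$ with $\varsigma^{2d}\le\epsilon^2$. Success requires $\varsigma^{2t+2}\le5\epsilon^2$. Since $\cosh x\ge1+x^2/2$, we have $\log(1/\varsigma)\le2\sqrt{1-\gamma}$, and the claim follows. ∎
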